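# Failure of Automated Model Selection (AMS) on Gaussian Mixtures: The Critical Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Maximizing the Bayesian Ying-Yang (BYY) harmony function is expected to remove superfluous components when the actual components overlap weakly. We study how weak the overlap must be in the worst case, for Gaussian mixtures with unrestricted covariances, an infinite sample, and $k^*\to\infty$ actual components. Let $\rho$ bound the overlap of each actual component relative to its mixing proportion. In dimension $n\ge\ln^2k^*$, the critical order of $\rho$ is exactly $1/\ln k^*$. Below it, the maximizers recover the actual components. Above it, we construct mixtures on which they fail completely. If the fitted order $k$ satisfies $k/k^*\to\infty$, any $k^*$ fitted components together receive a vanishing fraction of the data. In the plane, a Besicovitch construction gives the same failure for $k\ge(k^*)^{30}$ once $\rho\gg\ln\ln\ln k^*/\ln\ln k^*$, whereas $\rho\ll1/\ln\ln k^*$ guarantees recovery. On the line, $\rho\to0$ suffices.

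## I. Introduction

The number of components of a finite mixture is usually chosen by fitting several orders and comparing them. The BYY harmony learning of Xu [1] offers an alternative, called automated model selection (AMS). One starts with too many components and maximizes a single function, which should drive the unnecessary mixing proportions to zero. This behavior has been observed in experiments on Gaussian mixtures [2].

Ma [3] gave a theoretical explanation. He wrote the asymptotic harmony function as a log likelihood minus a posterior entropy and proved the AMS property for disjoint components. He then bounded the entropy through the overlap measure of [4] and argued that AMS persists under weak overlap. The number $k^*$ of actual components is fixed in that argument.

The same function is the conditional classification likelihood of Baudry [5], who proved consistency of penalized versions for the order that is optimal in the population, among finitely many candidates. Related stability theorems for separated Gaussian mixtures assume spherical components [6], or an overlap that is small in terms of the least mixing proportion [7]. These results do not say whether a small overlap is enough for AMS when the components are numerous.

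In this paper, we prove that it is not enough in any dimension $n\ge2$. In our examples the Gaussian model is correct and the Bayes error tends to zero. Yet, when enough components are available, every near-maximizer of the asymptotic harmony function breaks the data into far more than $k^*$ pieces. The overlap needed for this failure is optimal in dimension $n\ge\ln^2k^*$, and optimal up to a factor $\ln\ln\ln k^*$ in the plane. We know of no earlier lower bound of this kind.

Section II gives the definitions and two tools. Section III contains the main results, which are the two constructions. Section IV proves the sufficient conditions that show their sharpness, and Section V concludes.

## II. The Harmony Function and the AMS Property

### A. The Harmony Deficit

The actual mixture $\Theta^*$ on $R^n$ has Gaussian densities $g_i$ and proportions $\alpha_i^*>0$. A fitted mixture $\Theta_k$ has $k\ge k^*$ Gaussian densities $q_j$ and proportions $\alpha_j\ge0$. All means and positive definite covariances are allowed. We put

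$$f_i=\alpha_i^*g_i,\quad p=\sum_if_i,\quad \tau_i=f_i/p,\qquad h_j=\alpha_jq_j,\quad F=\sum_jh_j,\quad \sigma_j=h_j/F.$$

We write $P(E)=\int_Ep$, and similarly $g_i(E)$ and $q_j(E)$. The pair $(X,Y)$ denotes an observation and its actual label.

With $I=-\sum_j\sigma_j\ln\sigma_j$, the asymptotic harmony function of [3] is

$$H(\Theta_k)=\int p\sum_j\sigma_j\ln h_j=\int p\ln F-\int pI .$$

Maximizing it is the same as minimizing the *deficit*

$$D(\Theta_k)=\int p\ln p-H(\Theta_k)=\int p\ln\frac pF+\int pI. \tag{1}$$

Both terms on the right are nonnegative. Since $\int F=1$ and $\ln^+t\le t$, we have

$$P(F>Tp)\le\frac1T,\qquad \int p\,\Big|\ln\frac Fp\Big|\le D+2. \tag{2}$$

All objects may depend on $k^*$. Limits are taken as $k^*\to\infty$, and estimates are asserted for large $k^*$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A sequence $\Theta_k$ is a *near-maximizer* if its harmony is within $O(1)$ of the supremum over $k$-component mixtures. This includes global maximizers whenever they exist.

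### B. Measures of Overlap and of Selection Error

The overlap measure of [3] is $e=\max_ie_{ii}$, where $e_{ii}=\int f_i(1-\tau_i)$. It must be normalized when $k^*$ grows, since even identical components with equal proportions have $e<1/k^*$. We use the *relative overlap*

$$\rho(\Theta^*)=\max_i\rho_i,\qquad \rho_i=\frac{e_{ii}}{\alpha_i^*}=\int g_i(1-\tau_i).$$

It bounds $e$, the sum $\sum_ie_{ii}$, and the Bayes error from above.

We judge a fitted mixture by two quantities:

$$d(\Theta_k)=1-\max_{\pi\ \mathrm{injective}}\sum_i\int\min(f_i,h_{\pi(i)}),\qquad s(\Theta_k)=\max_{|\mathcal J|=k^*}\sum_{j\in\mathcal J}\int p\sigma_j .$$

The first is the total variation distance between the actual and fitted joint laws of observation and label, after the best relabeling. The $k-k^*$ unmatched components have total proportion at most $d$. Thus $d\to0$ expresses AMS with negligible components discarded, and $d\to1$ is the worst possible outcome.

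The second is the largest share of the data received by any $k^*$ fitted components. If $s\to0$, the number of components needed to account for any fixed fraction of the data is of larger order than $k^*$.

### C. Two Facts on Quadratic Polynomials

Each $\ln(h_j/f_i)$ with $\alpha_j>0$ is a polynomial of degree at most two, which we call a quadratic. The Carbery–Wright inequality [8] states that, for a Gaussian measure $\gamma$ in any dimension and a nonzero quadratic $Q$,

$$\gamma\big(|Q|\le t\|Q\|_{L^2(\gamma)}\big)\le C\sqrt t\qquad(t>0). \tag{3}$$

The proof of the second fact uses the Gaussian rotation argument of Kane [9].

**Lemma 1.** Suppose that $\gamma$ is a Gaussian measure and $\Gamma>1$. Let finitely many Borel sets $E_i$ and quadratics $Q_i$ satisfy $|Q_i|\le1$ on $E_i$ and $|Q_i|\ge\Gamma$ on $E_l$ for $l\ne i$. Then

$$\sum_i\gamma(E_i)-\max_i\gamma(E_i)\le C\Gamma^{-1/8}.$$

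*Proof:* The sets are disjoint, so we may assume that $\Gamma$ is large. We may also take $\gamma$ to be standard. Let $Z,Z'$ be independent with law $\gamma$, and put $Z_\theta=Z\cos\theta+Z'\sin\theta$. Then $T_i(\theta)=Q_i(Z_\theta)$ is a trigonometric polynomial of degree at most two.

Fix a path that visits at least two of the sets. For each visited $E_i$, the function $T_i$ is nonconstant, so $\{|T_i|\le1\}$ has at most eight connected components. Keep those that are arcs of positive length and contain a visit to $E_i$. If $U$ is such an arc, with midpoint $\theta_U$, Lagrange interpolation at five nodes in $U$ spaced $|U|/5$ apart gives

$$|T_i(\theta)|\le C\big(1+\mathrm{dist}(\theta,\theta_U)/|U|\big)^4 .$$

Every visit to another set is therefore at distance at least $2\chi|U|$ from $\theta_U$, where $\chi=c\Gamma^{1/4}\ge1$. In particular, $2\chi|U|\le\pi$.

Applying this to the longer of two kept arcs with different indices shows that their $\chi$-fold concentric dilates are disjoint. The dilates thus cover each point at most eight times. Hence the path spends at most a fraction $8/\chi$ of its time in $\bigcup E_i$.

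For each $\theta$, the points $Z_\theta$ and $Z_{\theta+\pi/2}$ are independent with law $\gamma$. Averaging over $\theta$ gives $\sum_{i\ne l}\gamma(E_i)\gamma(E_l)\le8/\chi$. This sum is at least the square of the quantity to be bounded. **Q. E. D.**

## III. Failure of the AMS Property under Vanishing Overlap

### A. Mixtures with a Hidden Core

Our examples have two kinds of components. There are $N\ge k^*/3$ *arms*, each of proportion $(1-\beta)/N$, where $\beta\to0$. The others are *hubs*. A small central part of each arm passes beneath the hubs, together with many other arms. The posterior probability of the arms there is small, but it is divided so finely that its entropy is large.

Formally, such a mixture has a *hidden core* with positive parameters $(a,M,B)$ if each arm $i$ has a set $S_i$ with the following properties.

- **(C1)** We have $g_i(S_i)\ge a$. In some affine coordinates that make $g_i$ standard normal, $S_i$ depends on only one or two coordinates, and these lie in $[-1,1]$ on $S_i$.
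- **(C2)** On $S_i$ we have $f_i\le e^{-M}p$.
- **(C3)** The function $\nu=\sum_{\rm arms}f_i1_{S_i}$ satisfies $\int\nu^2/p\le Ba^2$.

We call an arm $i$ and a fitted component $j$ *$(K,\varepsilon)$-close* if $g_i(|\ln(h_j/f_i)|\le K)\ge\varepsilon$.

**Lemma 2.** Suppose that $\Theta^*$ has a hidden core and $D(\Theta_k)+2=o(aM/B)$. Fix $K,\varepsilon>0$. For large $k^*$, every matching between arms and fitted components contains fewer than $\varepsilon N$ pairs that are $(K,\varepsilon)$-close.

*Proof:* We have $a\le1$, and the Cauchy–Schwarz inequality gives $B\ge(1-\beta)^2$. Hence $M\to\infty$ and $B(D+2)/M\to0$.

Suppose that a matching has at least $\varepsilon N$ close pairs. For each of them, Eq.(3) shows that $Q=\ln(h_j/f_i)$ has norm at most $CK/\varepsilon^2$ in $L^2(g_i)$. Expand $Q$ in the orthonormal Hermite polynomials of the coordinates in (C1), with coefficients depending on the other coordinates. There are at most six such polynomials, and they are bounded on $S_i$. Thus $E_{g_i}[Q^2\mid S_i]\le CE_{g_i}Q^2$.

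Consequently, for some $K'$ depending only on $K$ and $\varepsilon$, the set $S_i'=S_i\cap\{|Q|\le K'\}$ has $g_i(S_i')\ge a/2$. The sum $\nu'=\sum f_i1_{S_i'}$ over the close pairs satisfies $\nu'\le\nu$ and $\int\nu'\ge\varepsilon a/4$.

Let $T=128B/\varepsilon^2$ and $E=\{e^{-M/2}\le F/p\le T\}$. By (C3), the Cauchy–Schwarz inequality and Eq.(2),

$$\int_{E^c}\nu\le a\sqrt{B\Big(\frac1T+\frac{2(D+2)}M\Big)}\le\frac{\varepsilon a}8 .$$

On $S_i'\cap E$ we have $\sigma_j\le e^{K'-M/2}\le e^{-M/4}$ and $p\sigma_j\ge e^{-K'}f_i/T$. The indices $j$ are distinct, so

$$D\ge\int pI\ge\frac{Me^{-K'}}{4T}\int_E\nu'\ge c\,\varepsilon^3e^{-K'}\,\frac{aM}B .$$

This contradicts the assumption. **Q. E. D.**

**Lemma 3.** Under the assumptions of Lemma 2, $d(\Theta_k)\to1$. If also $\rho(\Theta^*)\to0$ and $D(\Theta_k)=O(1)$, then $s(\Theta_k)\to0$.

*Proof:* Suppose that $1-d\ge\varepsilon$ along a subsequence, and let $\pi$ attain the maximum in the definition of $d$. The variable $\xi=h_{\pi(Y)}(X)/f_Y(X)$ has $E\xi\le1$ and $E\min(1,\xi)\ge\varepsilon$. Hence $\varepsilon/2\le\xi\le4/\varepsilon$ with probability at least $\varepsilon/4$. Since $\beta\to0$, at least $\varepsilon N/16$ arms $i$ are $(\ln(4/\varepsilon),\varepsilon/16)$-close to $\pi(i)$. This contradicts Lemma 2.

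For the second assertion, write $\rho=\rho(\Theta^*)$. Suppose that a set $\mathcal J$ of $k^*\le3N$ fitted components receives a share at least $\varepsilon$ along a subsequence. For an arm $i$ and $j\in\mathcal J$, let

$$E_{ij}=\{\tau_i\ge1-\sqrt\rho,\ \ \sigma_j\ge e^{-K},\ \ |\ln(F/p)|\le K\}.$$

The first condition holds for some arm with probability at least $1-\beta-\sqrt\rho$. By Eqs.(1) and (2) and Markov's inequality, we can therefore fix $K$ so that

$$\sum_{i,j}\int_{E_{ij}}p\sigma_j\ge\varepsilon/2 .$$

On $E_{ij}$ we have $p\le e^{2K}h_j$ and $|\ln(h_j/f_i)|\le2K+1$. On $E_{lj}$ with $l\ne i$, we have $h_j/f_i\ge e^{-2K}/\sqrt\rho\to\infty$. Lemma 1, applied under $q_j$, gives an arm $i(j)$ such that $\sum_{i\ne i(j)}q_j(E_{ij})=o(1)$, uniformly in $j$. As $\sum\alpha_j\le1$, all these exceptional sets together have $P$-measure $o(1)$. Thus the numbers

$$w_j=\int_{E_{i(j)j}}p\sigma_j$$

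have sum at least $\varepsilon/3$. Those with $w_j\ge\varepsilon/(18N)$ still have sum at least $\varepsilon/6$.

For each arm $i$, we have $\sum_{j:i(j)=i}w_j\le P(\tau_i\ge1/2)\le2/N$. The retained indices $j$ therefore involve at least $\varepsilon N/12$ different arms. Choose one retained $j$ for each such arm $i$. Then $g_i(E_{ij})\ge Nw_j/2\ge\varepsilon/36$, so all chosen pairs are $(2K+1,\varepsilon/36)$-close. This again contradicts Lemma 2. **Q. E. D.**

It remains to build weakly overlapping mixtures with $aM/B\to\infty$, and to exhibit a competitor with a small deficit for each.

### B. Failure in the High-Dimensional Case

**Theorem 1.** Suppose that the sequences $n,\rho,k$ satisfy $n\ge\ln^2k^*$, $\rho\ln k^*\to\infty$ and $k\ge k^*$. Then there are $k^*$-component Gaussian mixtures on $R^n$ with $\rho(\Theta^*)\le\rho$ for which every near-maximizer has $d(\Theta_k)\to1$. If $k/k^*\to\infty$, they can be chosen so that every near-maximizer also has $s(\Theta_k)\to0$.

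*Proof:* Let $\kappa=\min(\rho\ln k^*,\sqrt{\ln k^*})$. If $k/k^*\to\infty$, include $k/k^*$ in this minimum. Then $\kappa\to\infty$, and we may decrease $\rho$ to $\kappa/\ln k^*\to0$. For a large absolute constant $C_0$, put

$$N=k^*-1,\qquad L=\ln N,\qquad \beta=\kappa^{-1/4},\qquad R=\frac{C_0\sqrt L}{\beta\rho}.$$

Note that $R=O(L^{3/2})$.

*(i) The mixture.* There are unit vectors $v_1,\dots,v_N$ whose inner products $r_{il}$ satisfy

$$\max_{i\ne l}|r_{il}|\le\frac12,\qquad \frac1{N^2}\sum_{i\ne l}e^{100L|r_{il}|}\le C. \tag{4}$$

Indeed, independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have $Ee^{tr_{il}}\le e^{t^2/2n}$. The first condition fails with probability at most $N^2e^{-n/8}\to0$. The average in the second has bounded expectation because $n\ge L^2$.

Let $\phi$ be the standard normal density on $R^n$. The only hub is $f_0=\beta\phi$. Arm $i$ has mean zero and covariance $I_n+(R^2-1)v_iv_i^T$. With $t_i=v_i^Tx$,

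$$f_i=\frac{1-\beta}{NR}\,\phi\,e^{(1-R^{-2})t_i^2/2}. \tag{5}$$

Let $V_i=\{|t_i|\le10\sqrt L\}$, so that $g_i(V_i)\le C\sqrt L/R$. Under $\phi$, the density of $(t_i,t_l)$ is at most $\exp[-(t_i^2+t_l^2)/(2+2|r_{il}|)]$. On $V_i\cap V_l$, its product with $e^{(t_i^2+t_l^2)/2}$ is at most $e^{100L|r_{il}|}$. Integrating over a square of area $400L$ and using Eq.(4), we get

$$\sum_{i\ne l}\int_{V_i\cap V_l}\frac{f_if_l}\phi\le\frac{CL}{R^2}. \tag{6}$$

*(ii) The overlap.* Under $g_i$, each $t_l-r_{il}t_i$ is centered normal with variance at most one. The event $\Omega_i$ that all of these are at most $2\sqrt L$ in absolute value has probability at least $1-2/N$.

On $\Omega_i\setminus V_i$ we have $|t_l|\le0.7|t_i|$ for the other arms. Eq.(5) then gives

$$f_l/f_i\le N^{-12}\quad\text{on }\Omega_i\setminus V_i,\qquad 0\le l\le N,\ l\ne i. \tag{7}$$

Hence $\rho_i\le C\sqrt L/R$ for every arm. For the hub, $e_{00}=\sum_{i\ge1}\int f_i\tau_0\le\sum_{i\ge1}e_{ii}$, so $\rho_0\le C\sqrt L/(\beta R)$. Thus $\rho(\Theta^*)\le\rho$ if $C_0$ is large.

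*(iii) The hidden core.* Let $S_i=\{|t_i|\le\sqrt L\}$. Then (C1) holds with $a=c\sqrt L/R$. On $S_i$ we have $f_i\le\phi/(R\sqrt N)$. Since $p\ge\beta\phi$ and $\beta R\ge1$, (C2) holds with $M=L/2$.

The same bound gives $\sum_i\int_{S_i}f_i^2/\phi\le1/(R\sqrt N)\le L/R^2$. With Eq.(6), this proves (C3) for $B=C/\beta$. Therefore

$$aM/B\asymp\beta^2\rho L\asymp\sqrt\kappa. \tag{8}$$

*(iv) Two competitors.* The first has the $k^*$ unnormalized components $\phi$ and $f_i/\kappa$, $1\le i\le N$. The second adds short pieces of the arms that stay away from the hub.

To define the pieces, let $\varphi$ be the standard normal density on the line and $J=\lceil\ln\kappa\rceil^2$. For integers $b$ with $\sqrt J\le|b|\le J^2$, put

$$\psi_b(z)=\frac{\varphi(b/J)\,\varphi(Jz-b)}{\varphi(z)},\qquad \Psi=\sum_b\psi_b .$$

The pieces are $f_i\psi_b(t_i/R)$, and each is a multiple of a Gaussian density. The second competitor has at most $(2J^2+1)k^*\le\kappa k^*$ components, so it is admissible when $k/k^*\to\infty$.

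With $\eta=Jz-b$, we have $\psi_b=\varphi(\eta)\exp(b\eta/J^2+\eta^2/2J^2)$. This is at most $Ce^{-\eta^2/4}$, and at least $c$ when $|\eta|\le1$. It follows that

$$\Psi\le C,\qquad \Psi\ge c\ \text{ if }J^{-1/2}\le|z|\le J,\qquad \Psi\le1/\kappa\ \text{ if }|z|\le1/J .$$

The last case includes $z=t_i/R$ on $V_i$, because $\beta J\to0$.

Both competitors have a density of the form $F=(\phi+\sum_{i\ge1}w_if_i)/W$, with normalizing constant $W\le C$. Here $w_i=1/\kappa$ for the first and $w_i=1/\kappa+\Psi(t_i/R)$ for the second. In both cases $1/\kappa\le w_i\le C$, and $w_i\le2/\kappa$ on $V_i$.

*(v) Their deficits.* The log-sum inequality gives

$$\int p\ln\frac pF\le\ln W+\sum_{i\ge1}\int f_i\ln\frac1{w_i}.$$

This is at most $\ln\kappa+C$ for the first competitor. It is at most $C$ for the second, since $w_i\ge c$ outside a set of $g_i$-measure at most $2/\ln\kappa$.

For the entropy, group the fitted components by arm. The conditional entropy within a group is bounded. Indeed, on each of the two ranges of $b$, the sequence $\ln\psi_b$ has second differences at most $-1$, so the probabilities decay at least geometrically from the mode.

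For $0\le i\le N$, let $u_i$ be the posterior probability of all arm groups other than $i$. Then $I\le C+Lu_i$ for every $i$, and hence

$$\int pI\le C+L\sum_{i=0}^N\int f_iu_i .$$

Let $V=\bigcap_lV_l$. We have $\phi(V^c)\le2/N$ and $\Omega_i\cap V_i\subset V$. By Eq.(7), $u_i\le C\kappa N^{-11}$ on $\Omega_i\setminus V_i$. Thus $V^c$ contributes at most $C/N$ to the sum.

On $V$ we have $u_i\le(2/\kappa)\sum_{l\ne0,i}f_l/\phi$. By Eq.(6) and the bound on $g_l(V_l)$, the contribution of $V$ is at most

$$\frac C\kappa\Big(\frac{\sqrt L}R+\frac L{R^2}\Big)\le\frac{C\rho}\kappa\le\frac CL .$$

So $\int pI\le C$ for both competitors.

Every near-maximizer therefore has $D\le\ln\kappa+O(1)$, and it has $D=O(1)$ if $k/k^*\to\infty$. Eq.(8) and Lemma 3 complete the proof. **Q. E. D.**

For example, one can take $\rho=\ln\ln k^*/\ln k^*$ and $k=\lceil k^*\ln k^*\rceil$. The actual parameters then classify almost all observations correctly. Nevertheless, a harmony maximizer assigns almost all of them to its extra components, whichever $k^*$ components we regard as the principal ones.

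### C. Failure in the Planar Case

The previous construction uses many nearly orthogonal directions. In the plane, we replace them by lines that crowd into a set of small area over a short interval and are separated elsewhere. The lines are a variant of the Besicovitch configuration in Keich [10]. The idea of overlapping tubes with disjoint extensions goes back to Fefferman [11].

A competitor is easy to find in this case.

**Lemma 4.** Suppose that a planar Gaussian mixture has means of norm at most $T$ and covariance eigenvalues in $[T^{-2},T^2]$, where $T\ge4$. Then some fitted mixture with at most $CT^{14}$ components has $D\le C$.

*Proof:* For $|x|\le3T^2$ we have $|\nabla\ln p|\le4T^4$. Let $\epsilon=T^{-5}$. Use the components $N(y,\epsilon^2I_2)$ for $y\in\epsilon\mathbb Z^2$ with $|y|\le2T^2$, with proportions $\epsilon^2p(y)/W$. The gradient bound shows that the normalizing constant $W$ is at most $C$.

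If $|x|\le T^2$ and $t=|x-y|/\epsilon$, then $e^{-t}\le p(y)/p(x)\le e^t$. The nearest lattice point gives $F(x)\ge cp(x)$. Comparison with that point also gives $\sigma_y(x)\le Ce^{t-t^2/2}$, so $I(x)\le C$.

If $|x|>T^2$, we bound $F$ below by its component at $y=0$ and bound $I$ by the logarithm of the number of components. Since $p\le T^2$ and $\ln p(0)\ge-CT^4$, we get $\ln(p/F)+I\le CT^{10}|x|^2$. This region lies at least $T-1$ standard deviations from every mean, so its contribution to $D$ is bounded. **Q. E. D.**

**Theorem 2.** Suppose that $n\ge2$, $k\ge(k^*)^{30}$ and

$$\rho\,\frac{\ln\ln k^*}{\ln\ln\ln k^*}\to\infty .$$

Then there are $k^*$-component Gaussian mixtures on $R^n$ with $\rho(\Theta^*)\le\rho$ for which every near-maximizer has $d(\Theta_k)\to1$ and $s(\Theta_k)\to0$.

*Proof:* We work in the plane, with coordinates $(u,v)$. For $n>2$, multiply all actual and competitor components by a standard normal density in the other coordinates. This preserves the overlap, (C1)–(C3) and the competitor's deficit.

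We may decrease $\rho$ so that $\rho\le(\ln\ln k^*)^{-1/2}$. Put

$$m=\lfloor\tfrac14\log_2k^*\rfloor,\quad J=\lfloor k^*/2^{m+1}\rfloor,\quad N=2^mJ,\quad \Delta=2^{-m-3},\quad \delta=\frac\Delta{J\sqrt m},$$

$$\kappa=\frac{\rho\ln m}{\ln(1/\rho)},\quad \beta=\kappa^{-1/4},\quad R=\frac{C_0}{\beta\rho},\quad r=C_0\sqrt{\ln(1/\rho)},$$

where $C_0$ is a large absolute constant. Then $\kappa\to\infty$, $k^*/3\le N\le k^*/2$, $J\ge8^m/2$, and $r,R\le m$.

*(i) The lines.* Let $\lambda=m/(2m+2)$, so that $\lambda^m\ge2\Delta$. For $\omega\in\{0,1\}^m$, define

$$\ell_\omega(u)=u+\sum_{t=1}^m\omega_t\lambda^t(u-t/m).$$

All slopes lie in $[1,2]$.

If positive numbers $c_1,\dots,c_m$ satisfy $c_{t+1}\le c_t/2$, every nontrivial combination with coefficients in $\{0,\pm1\}$ has absolute value at least $c_m$. Taking $c_t=\lambda^t$ shows that different lines have slopes at least $2\Delta$ apart. For $u\notin[-1,2]$ we may take $c_t=\lambda^t|u-t/m|$, because $\lambda(1+1/m)=1/2$. Hence

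$$|\ell_\omega(u)-\ell_{\omega'}(u)|\ge2\Delta\qquad(\omega\ne\omega',\ u\notin[-1,2]). \tag{9}$$

For $u\in[0,1/2]$, let $t_0=\lfloor um\rfloor$. The terms with $t>t_0$ contribute at most $2^{1-t_0}/m$ in absolute value, and the others give at most $2^{t_0}$ different sums. Thus the $5\Delta$-neighborhood of $\{\ell_\omega(u)\}_\omega$ has length at most

$$2^{t_0}\big(2^{2-t_0}/m+10\Delta\big)\le C/m. \tag{10}$$

*(ii) The mixture.* The arms are indexed by $i=(\omega,j)$ with $0\le j<J$. Arm $i$ has center line $\ell_i=\ell_\omega+j\Delta/J$. Under $g_i$, the variables $z_1=u/R$ and $z_2=(v-\ell_i(u))/\delta$ are independent standard normals. In particular,

$$f_i\le\frac1{NR\delta}=\frac{8\sqrt m}R. \tag{11}$$

Tile the strip $0\le u\le1/2$ by cells of width $\Delta$ and height $\Delta/r$, indexed by column and row as $y\in\mathbb Z^2$. Their area is $A=\Delta^2/r$. Let $n_y$ be the number of tubes $\{|v-\ell_\omega(u)|\le2\Delta\}$ meeting cell $y$, and call the cell *occupied* if $n_y>0$.

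A cell met by a tube lies within vertical distance $5\Delta$ of its line. Hence $A\sum n_y\asymp2^m\Delta\asymp1$. By Eq.(10), there are at most $C/(mA)\le C4^m$ occupied cells.

Choose $k^*-N$ cells in the region $|v|\le k^*$, including all the occupied ones. For each chosen cell, put

$$b_y=\sum_{y'\ \mathrm{occupied}}e^{-|y-y'|}(n_{y'}+m).$$

Then $A\sum b_y\asymp1$ and $b_{y'}\le e^{|y-y'|}b_y$. Place a hub $f_y$ at the center of each chosen cell, with proportion

$$\beta b_y\Big/\sum b_{y'}\asymp\beta Ab_y .$$

Its coordinates are independent, with standard deviations equal to $1/r$ times the sides of the cell. The mixture now has exactly $k^*$ components.

*(iii) The overlap of an arm.* Outside an event of $g_i$-probability $3/R+2e^{-m/32}$, we have $u\notin[-1,2]$ and $|z_2|\le\sqrt m/4$. For such $u$, Eq.(9) shows that all center lines are at least $\sqrt m\,\delta$ apart. The other arms then have total density at most $2f_i\sum_{t\ge1}e^{-t^2m/4}$.

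The hubs have mass at most $2e^{-1/(2\Delta^2)}$ in $\{u\notin[-1,2]\}$. On this region they contribute at most $4Ne^{-1/(2\Delta^2)}$ to $\rho_i$. Altogether, $\rho_i\le C/R$.

*(iv) The overlap of a hub.* Let $U_y$ be the concentric rectangle with half the side lengths of cell $y$. Its complement has $g_y$-probability at most $4e^{-r^2/32}$. On $U_y$,

$$\sum_{y'\ne y}\frac{f_{y'}}{f_y}\le\sum_{w\in\mathbb Z^2\setminus\{0\}}e^{|w|-r^2|w|^2/4}\le Ce^{-r^2/8}.$$

We next bound the mass that the $J$ arms with a given $\omega$ put in $U_y$. Their vertical densities are translates with spacing $\Delta/J$, so their sum has integral at most one over any interval of that length. The mass is therefore at most $N^{-1}(\Delta/R)(J/r)=8A/R$.

If the tube misses cell $y$, let the nearest cell that it meets in the same column be $t\ge1$ rows away. Its center lines are then at vertical distance at least $t\Delta/(4r)$ from $U_y$. In this case the mass is at most

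$$2^{1-m}\frac\Delta R\exp\Big(-\frac{t^2J^2m}{32r^2}\Big)\le\frac{e^{-t}A}R .$$

Summing over $\omega$, the arms have mass at most $8Ab_y/R$ in $U_y$. Dividing by the proportion of the hub, we obtain

$$\rho_y\le Ce^{-r^2/32}+\frac C{\beta R}.$$

Thus $\rho(\Theta^*)\le\rho$ if $C_0$ is large.

*(v) The hidden core.* Let $K_y$ be the concentric rectangle of width $\Delta/r$ and height $\Delta/r^2$ in cell $y$. For a chosen cell,

$$p\ge f_y\ge c\beta r^2b_y\quad\text{on }K_y. \tag{12}$$

Define $S_i=\{|z_2|\le1\}\cap\bigcup_yK_y$. This set meets only occupied cells.

While crossing the central band of width $\Delta/r$ in a column, a line of slope in $[1,2]$ rises by at least one cell height. It therefore spends horizontal length at least $\Delta/(2r^2)$ in the rectangles $K_y$ of that column. Summing over the columns shows that $S_i$ has area at least $\delta/(2r^2)$. So (C1) holds with $a=c/(Rr^2)$.

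Since $b_y\ge m$ on occupied cells and $\beta R\to\infty$, Eqs.(11) and (12) give (C2) with $M=\frac12\ln m$.

For (C3), let $G_\omega$ be the set where $v-\ell_\omega(u)$ is within $\delta$ of $(\Delta/J)\mathbb Z$. It fills at most a fraction $C/\sqrt m$ of each vertical section of $K_y$.

For $\omega\ne\omega'$, a vertical section meets $G_\omega\cap G_{\omega'}$ only if $\ell_\omega(u)-\ell_{\omega'}(u)$ is within $2\delta$ of $(\Delta/J)\mathbb Z$. This affine function changes by at least $2\Delta^2/r\ge\Delta/J$ across $K_y$, so at most a fraction $C/\sqrt m$ of the sections qualify. Hence $G_\omega\cap G_{\omega'}$ fills at most a fraction $C/m$ of $K_y$. By Eq.(11),

$$\int_{K_y}\nu^2\le\frac{Cm}{R^2}\cdot\frac A{r^2}\Big(\frac{n_y}{\sqrt m}+\frac{n_y^2}m\Big)\le\frac{CAb_y^2}{R^2r^2}.$$

Using Eq.(12) and summing over $y$ gives $\int\nu^2/p\le C/(\beta R^2r^4)$. Thus (C3) holds with $B=C/\beta$, and

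$$aM/B\asymp\beta^2\kappa=\sqrt\kappa\to\infty .$$

Finally, the principal standard deviations of the arms lie in $[c\delta,CR]$, and those of the hubs are $\Delta/r$ and $\Delta/r^2$. Lemma 4 therefore applies with $T=(k^*)^2$. Every near-maximizer has $D=O(1)$, and Lemma 3 gives both conclusions. **Q. E. D.**

## IV. Analysis of the Sharpness of the Lower Bounds

We now make the argument of [3] uniform in $k^*$. Define

$$\Lambda_1=1,\qquad \Lambda_2=\ln\ln k^*,\qquad \Lambda_n=\ln k^*\quad(n\ge3).$$

### A. The Entropy at the Actual Parameters

For a finite set $V$ of unit vectors, let

$$M_V\psi(x)=\sup_{v\in V,\ t>0}\frac1{2t}\int_{-t}^t|\psi(x+uv)|\,du .$$

On the line, this is the Hardy–Littlewood operator, which is bounded on $L^2$. In the plane, Katz [12] proved that its $L^2$ norm is at most $C\ln|V|$ for every $V$ with $|V|\ge2$. For $n\ge3$, the next lemma is a form of Fano's inequality.

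**Lemma 5.** Suppose that $\rho(\Theta^*)\le\rho\le1/4$. Then $D(\Theta^*)\le C\rho\,(\Lambda_n+\ln(1/\rho))$.

*Proof:* We have $D(\Theta^*)=EZ$, where $Z=-\ln\tau_Y(X)$. Also $E\min(Z,1)\le2E(1-\tau_Y(X))\le2\rho$. It is enough to prove

$$\Pr(Z>t)\le e^{C\Lambda_n-t/4}\qquad(t>0), \tag{13}$$

because we can then integrate the minimum of this bound and $2\rho$ over $t\ge1$. In any dimension, $\Pr(Z>t)=\sum_i\int f_i1\{f_i<e^{-t}p\}\le k^*e^{-t}$. This settles $n\ge3$.

For $n\le2$, let $V$ consist of $n$ principal axes of each actual component. Let $A_i$ be the set where $\tau_i>1/2$ and the squared Mahalanobis distance for $g_i$ is at most $8$. These sets are disjoint, and $g_i(A_i)\ge1-2\rho-1/4\ge1/4$. With $a_i=\max f_i$, it follows that $\alpha_i^*\le4a_i|A_i|$.

For $x\in A_i$, the density $g_i$ is at most $C$ times the Gaussian density centered at $x$ with twice its covariance. Convolution with the latter is a composition of one-dimensional Gaussian convolutions along directions in $V$, and each of these is dominated by $M_V$. Hence, for $\psi\ge0$,

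$$\int g_i\psi\le CM_V^n\psi(x)\qquad(x\in A_i).$$

Fix $T\ge1$. Group the components according to $2^l\le a_i<2^{l+1}$, and apply this bound to $\psi_l=1\{p>T2^l\}$. We get

$$\sum_i\alpha_i^*\,g_i(p>Ta_i)^2\le C\sum_l2^l\int(M_V^n\psi_l)^2\le C\|M_V\|^{2n}\sum_l2^l|\{p>T2^l\}|\le\frac{C\|M_V\|^{2n}}T .$$

By the Cauchy–Schwarz inequality, $\Pr(p(X)>Ta_Y)\le C\|M_V\|^n/\sqrt T$. Moreover, $\Pr(a_Y>Tf_Y(X))=\Pr(\chi_n^2>2\ln T)\le1/T$. Taking $T=e^{t/2}$ and using the quoted operator bounds proves Eq.(13). **Q. E. D.**

### B. The AMS Property below the Critical Overlap

**Theorem 3.** Suppose that the actual Gaussian mixtures satisfy $\rho(\Theta^*)\Lambda_n\to0$. Then every sequence $\Theta_k$ with $k\ge k^*$ and $H(\Theta_k)\ge H(\Theta^*)-o(1)$ has $d(\Theta_k)\to0$. In particular, this holds for global maximizers.

*Proof:* Lemma 5 gives $D(\Theta_k)\to0$, so $\int|F-p|\to0$ by Pinsker's inequality. We also have

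$$\int p\,(1-\max_j\sigma_j)\le\int pI\to0,\qquad \int p\,(1-\max_i\tau_i)\le\rho(\Theta^*)\to0 .$$

Hence, for some $\epsilon\to0$, the disjoint sets

$$G_{ij}=\{\tau_i\ge1-\epsilon,\ \ \sigma_j\ge1-\epsilon,\ \ |F/p-1|\le\epsilon\}$$

have total $P$-measure $1-o(1)$.

On $G_{ij}$, both $f_i$ and $h_j$ equal $(1+O(\epsilon))p$, so $|\ln(h_j/f_i)|\le1$. On $G_{il}$ with $l\ne j$, and on $G_{lj}$ with $l\ne i$, we have $|\ln(h_j/f_i)|\ge\ln(1/(2\epsilon))$.

Apply Lemma 1 under each $g_i$ and under each $q_j$. It gives indices $j(i)$ and $i(j)$ such that, uniformly,

$$\sum_{j\ne j(i)}g_i(G_{ij})=o(1),\qquad \sum_{i\ne i(j)}q_j(G_{ij})=o(1).$$

Multiplying by the mixing proportions and summing shows that the sets $G_{ij}$ with $j\ne j(i)$ or $i\ne i(j)$ have total $P$-measure $o(1)$. The remaining pairs form a matching, which extends to an injection $\pi$. For this injection, $\sum_i\int\min(f_i,h_{\pi(i)})\ge1-o(1)$. **Q. E. D.**

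## V. Conclusions

We have shown how far the weak-overlap explanation of AMS in [3] extends when the number of Gaussian components grows. For the asymptotic harmony function, the results are as follows.

| Dimension | Maximizers satisfy $d\to0$ if | Mixtures with $d\to1$ and $s\to0$ exist if |
|---|---|---|
| $n=1$ | $\rho\to0$ | not considered |
| $n=2$ | $\rho\ll1/\ln\ln k^*$ | $\rho\gg\ln\ln\ln k^*/\ln\ln k^*$ and $k\ge(k^*)^{30}$ |
| $n\ge\ln^2k^*$ | $\rho\ll1/\ln k^*$ | $\rho\gg1/\ln k^*$ and $k/k^*\to\infty$ |

The failure occurs at the global optimum with unlimited data, so it is a property of the criterion itself. The examples are worst cases, with elongated covariances and unequal proportions. We have not removed the factor $\ln\ln\ln k^*$ in the plane, and we have not determined the critical order for $3\le n\ll\ln^2k^*$.

## References

[1] L. Xu, "Best harmony, unified RPCL and automated model selection for unsupervised and supervised learning on Gaussian mixtures, three-layer nets and ME-RBF-SVM models," *Int. J. Neural Systems*, vol. 11, 2001.

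[2] J. Ma, T. Wang, and L. Xu, "A gradient BYY harmony learning rule on Gaussian mixture with automated model selection," *Neurocomputing*, vol. 56, 2004.

[3] J. Ma, "Automated model selection (AMS) on finite mixtures: A theoretical analysis," *Proc. IJCNN*, 2006.

[4] J. Ma, L. Xu, and M. I. Jordan, "Asymptotic convergence rate of the EM algorithm for Gaussian mixtures," *Neural Computation*, vol. 12, 2000.

[5] J.-P. Baudry, "Estimation and model selection for model-based clustering with the conditional classification likelihood," *Electron. J. Statist.*, vol. 9, 2015; arXiv:1205.4123.

[6] H. Zhang and M. Meila, "The parametric stability of well-separated spherical Gaussian mixtures," arXiv:2302.00242, 2023.

[7] I. Diakonikolas, S. B. Hopkins, D. Kane, and S. Karmalkar, "Robustly learning any clusterable mixture of Gaussians," arXiv:2005.06417, 2020.

[8] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $R^n$," *Math. Res. Lett.*, vol. 8, 2001.

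[9] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions," *Computational Complexity*, vol. 20, 2011.

[10] U. Keich, "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

[11] C. Fefferman, "The multiplier problem for the ball," *Ann. of Math.*, vol. 94, 1971.

[12] N. H. Katz, "Maximal operators over arbitrary sets of directions," *Duke Math. J.*, vol. 97, 1999.
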